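# Optimal Graph Pattern Mining under User-defined Relations in Sparse Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Relation-based pattern mining groups the $k$-vertex subgraphs of a graph into classes and asks for the number and the weights of these classes. We solve this problem exactly for every relation generated by a first-order rule, on every nowhere dense graph family. The algorithm runs in time $O((n+h)n^{\varepsilon})$, where $h$ is the largest number of classes that the relation has on a subset of the $n$ vertices. On families of bounded expansion the time is $O(n+h)$, which is optimal on each individual graph for its hardest subset. If the rule is already transitive, the classes can be counted in almost linear time, however many there are. For pattern percolation the running time is $O(n^{\mu+\varepsilon})$, where $\mu$ is the induced matching number of the pattern. Under the Strong Exponential Time Hypothesis this exponent is optimal for every connected pattern with distinct labels, even for deciding whether there is a second class.

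## I. Introduction

Graph pattern mining ranks small labelled patterns by their occurrences in a large graph. Raw counts can mislead, because a single hub creates a huge number of nearly identical occurrences. Teixeira, Cotta, Ribeiro and Meira [1] therefore let the user supply an equivalence relation on subgraphs, and they score a pattern through its classes. Their examples are *shared hubs* and *pattern percolation*, an extension of clique percolation [2].

Exact computation appears to require a walk through all subgraphs, and even a star has $\Theta(n^{k-1})$ connected $k$-vertex subgraphs. For this reason [1] turns to sampling, with estimators that converge but have no running time guarantee. Algorithms for logical queries on sparse graphs do not apply either. Percolation is a transitive closure on $k$-tuples, and two related subgraphs may be joined only by a very long chain.

This paper shows that on sparse graphs the cost is governed by the number of classes rather than the number of subgraphs. The right measure is the largest number $h$ of classes on a vertex subset.

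**Contributions:**

1. For every first-order rule and every nowhere dense family, we list all classes with their exact weights in time $O((n+h)n^\varepsilon)$ (Theorem 1). The main tool splits the graph into $O(n^\varepsilon)$ pieces of bounded treedepth that preserve first-order formulas (Theorem 2).
2. We count the classes of any first-order definable equivalence relation on tuples in time $O(n^{1+\varepsilon})$ (Theorem 3). This covers shared hubs.
3. We determine the exponent of pattern percolation for every pattern shape, in the worst case over its labellings (Theorems 4 and 5). The lower bound also shows that $h$ cannot be replaced by the actual number of classes.

## II. Preliminaries

Graphs are finite and simple, and their vertices carry labels (unary predicates) from a fixed finite set. The input graph $G$ has $n$ vertices. We write $N_r(X)$ for the set of vertices within distance $r$ of $X$. An *elimination forest* of a graph is a rooted forest on its vertices in which every edge of the graph joins a vertex to an ancestor.

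Formulas are first-order, over adjacency, equality and labels, and *rank* means quantifier rank. We write $\bar a\equiv_q\bar b$ if the two tuples satisfy the same formulas of rank at most $q$. Equivalently, Duplicator wins the $q$-round Ehrenfeucht–Fraïssé game.

A depth-$r$ minor is obtained from a subgraph by contracting disjoint connected sets of radius at most $r$. A family $\mathcal C$ is *nowhere dense* if, for every $r$, its depth-$r$ minors omit some complete graph. It has *bounded expansion* if, for every $r$, they have bounded average degree [3]. Examples of the latter are planar graphs, graphs of bounded degree and graphs excluding a fixed minor. We may assume that $\mathcal C$ is closed under subgraphs.

Constants, and the word "bounded", may depend on $\mathcal C$, the labels, the formulas and $\varepsilon>0$. Arithmetic has unit cost. **If $\mathcal C$ has bounded expansion, all our upper bounds hold with $\varepsilon=0$**, by the same proofs.

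**Definition 1 (Rule).** A rule $\mathrm R$ is a pair of formulas $\delta(\bar x)$, $\varphi(\bar x,\bar y)$, where $\bar x,\bar y$ are $k$-tuples. For $W\subseteq V(G)$, the *move graph* $G^{\mathrm R}[W]$ has as *states* the tuples in $W^k$ that satisfy $\delta$. Two states are joined by a *move* if they satisfy $\varphi$ in some order. Both formulas are evaluated in $G$. The *classes* are the components of the move graph. Their number is $c(G,W)$, and
$$h(G,W)=\max_{U\subseteq W}c(G,U).$$

After modifying $\varphi$, we assume that it is symmetric, holds only between states, and is reflexive on states. The set $W$ lets the user restrict the mining to part of the graph. To mine subgraphs rather than tuples, let $\delta$ say that the entries induce a pattern $P$, and let $\varphi$ allow all permutations of the entries.

**Problem statement:** We are given $G$, $W$ and a weight
$$g(\bar b)=\mathbf 1_{\{G\models\psi(\bar b)\}}\prod_{i=1}^k w_i(b_i),$$
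where $\psi$ is a fixed formula and the tables $w_i:V(G)\to\mathbb Q$ are part of the input. The task is to output one member of every class $C$, together with $\alpha(C)=\sum_{\bar b\in C}g(\bar b)$. The pattern statistic $F$ of [1] is the total weight of a pattern's classes, normalized over all patterns. In *motif class counting*, every class contributes one.

**Known results.** We use the following facts, where $\mathcal C$ is nowhere dense.

**(F1)** The vertices satisfying a fixed formula in a labelled graph from $\mathcal C$ can be found in time $O(n^{1+\varepsilon})$ [4, Theorem 8.1]. For bounded expansion see [5], [6].

**(F2)** Given a vertex order, $u$ is *weakly $r$-reachable* from $v$ if $u$ is the least vertex of some $v$–$u$ path of length at most $r$. For fixed $r$, one can compute in time $O(n^{1+\varepsilon})$ an order in which every vertex weakly $r$-reaches $O(n^\varepsilon)$ vertices, together with these sets [4]. For bounded expansion see [7]. In particular, the degeneracy is $O(n^\varepsilon)$.

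**(F3)** For every $r$ there is an $s$ such that for every $\ell$ there is an $L$ with the following property. Given $L$ vertices of $G\in\mathcal C$, one can delete at most $s$ vertices of $G$ so that $\ell$ of the given vertices remain and have pairwise distance greater than $r$ [3].

**(F4)** Every formula of rank $q$ is equivalent to a Boolean combination of sentences and of formulas evaluated in the subgraph induced by the $7^q$-neighbourhood of its free variables [8]. The radius does not depend on the label set.

**(F5)** On structures of bounded treewidth, the tuples satisfying a fixed monadic second-order formula can be listed in time linear in the input plus the output [9].

## III. Exact Relation-based Mining

**Theorem 1.** *Fix a rule $\mathrm R$, a formula $\psi$, a nowhere dense family $\mathcal C$ and $\varepsilon>0$. Given $G\in\mathcal C$, $W$ and the weight tables, a deterministic algorithm outputs one member and the exact weight of every class of $G^{\mathrm R}[W]$ in time*
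$$O\big((n+h(G,W))\,n^{\varepsilon}\big).$$
*Afterwards, it finds the class of any given state in time $O(\log n)$.*

For each $G$, some $W$ forces every algorithm to write $h(G,V(G))$ classes. So for bounded expansion, apart from the linear cost of reading the input, Theorem 1 is optimal on each individual graph in the worst case over $W$. Guarantees of this kind are called *universal optimality* [10].

**Framework overview.** We first cover all moves by a few pieces, each described by a forest of bounded height. A lower layer computes the classes of each piece and of each intersection of two pieces. Each of these is a vertex subset, so it has at most $h$ classes. An upper layer glues the results together.

### A. Decomposing the graph

A *box* is a product of vertex sets, called its *sides*.

**Theorem 2.** *Fix $p,q\ge1$. Given $G\in\mathcal C$ and $W$, one can compute in time $O(n^{1+\varepsilon})$ a partition of $W^p$ into $J=O(n^\varepsilon)$ boxes $B_1,\dots,B_J$, together with the following data. Let $W_j$ be the union of the sides of $B_j$.*

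*(a) For each $j$, an induced subgraph $H_j$ of $G$ that contains $W_j$, has boundedly many extra labels, and comes with an elimination forest of bounded height. It satisfies*
$$G\models\theta(\bar a)\iff H_j\models\theta^*(\bar a)$$
*for every formula $\theta$ of rank at most $q$ with at most $p$ free variables, and every tuple $\bar a$ over $W_j$. The formula $\theta^*$ has rank at most $q$ and does not depend on $G$, $W$ or $j$.*

*(b) For each $j$, a representation of $B_1\cup\dots\cup B_{j-1}$ as a union of boundedly many boxes.*

*(c) An index that finds the box of a given tuple in constant time.*

The proof uses two lemmas. The first adapts Zhu's colouring argument [11] to the neighbourhood covers of [4].

**Lemma 1.** *Fix $p,r$ and put $D=(4r+1)2^p$. In time $O(n^{1+\varepsilon})$, any $n$-vertex $A\in\mathcal C$ can be coloured with $O(n^\varepsilon)$ colours so that, whenever $U$ uses at most $p$ colours, every component of $A[N_r(U)]$ has diameter at most $D$.*

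*Proof.* Take the order from (F2) for radius $D$. Greedily choose $\chi$ so that $\chi(u)\neq\chi(v)$ whenever $u\ne v$ is weakly $D$-reachable from $v$. Let $z(v)$ be the least vertex of $N_r(v)$, and give $v$ the colour $\chi(z(v))$.

For $z\in z(U)$, let $Q_z$ be the union of the balls $N_r(v)$ with $v\in U$ and $z(v)=z$. These sets cover $N_r(U)$. The vertex $z$ is least in $Q_z$, and all of $Q_z$ is within distance $2r$ of $z$ in $A[Q_z]$. Form an auxiliary graph on $z(U)$ by joining $z$ and $z'$ when $A[Q_z\cup Q_{z'}]$ is connected.

On an auxiliary path with at most $2^p$ vertices, the least vertex is weakly $D$-reachable from all the others. Its $\chi$-value is therefore unique on the path. Deleting it and applying induction shows that a path with $2^i$ vertices, $i\le p$, has at least $i+1$ values. Hence every auxiliary path has fewer than $2^p$ vertices. The diameter is thus at most $4r+(4r+1)(2^p-2)\le D$. ∎

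The second lemma supplies witnesses for quantifiers. Put $\sigma=2\cdot7^q+1$ and $\rho=3\sigma$.

**Lemma 2.** *For a fixed label set and an $n$-vertex labelled $A\in\mathcal C$, one can compute in time $O(n^{1+\varepsilon})$ a set $\Omega$ of bounded size with the following property. For every tuple $\bar a$ of length at most $p+q$ and every vertex $b$, some $b'\in N_\rho(\bar a)\cup\Omega$ satisfies $\bar ab\equiv_q\bar ab'$.*

*Proof.* Up to equivalence, there are finitely many formulas of rank at most $q$ with at most $p+q+1$ free variables. Let $q'$ bound the ranks of the local formulas that (F4) gives for them. The *kind* of $b$ is the set of formulas of rank at most $q'$ that $b$ satisfies in $A[N_{7^q}(b)]$. There are boundedly many kinds, and (F1) computes them.

If $b$ is farther than $\sigma$ from $\bar a$, the $7^q$-neighbourhood of $\bar ab$ induces the disjoint union of those of $\bar a$ and $b$. So $\bar ab\equiv_q\bar ab'$ whenever $b,b'$ have the same kind and are both farther than $\sigma$ from $\bar a$.

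For each kind, greedily select vertices of that kind at pairwise distance greater than $2\sigma$. Stop when there are $p+q+1$ of them or none can be added. Let $\Omega$ contain all selected vertices.

If $b\in N_\rho(\bar a)$, take $b'=b$. Otherwise consider the selected vertices of the kind of $b$. If there are $p+q+1$, one is farther than $\sigma$ from $\bar a$, since each entry of $\bar a$ is within $\sigma$ of at most one. If there are fewer, one is within $2\sigma$ of $b$, and hence again farther than $\sigma$ from $\bar a$. ∎

*Proof of Theorem 2.* Put $r=q\rho$, take $D$ from Lemma 1, and put $D'=D+r+1$. We run a branching procedure in rounds. Each branch maintains:

- a box, whose sides have union $U$;
- a labelled induced subgraph $H$ of $G$ containing $U$;
- a set $Z\subseteq V(H)$ of *frozen* vertices, with an elimination forest of $H[Z]$;
- a partition of $V(H)\setminus Z$ into *arenas*, with no edges between different arenas.

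Each arena $A$ has a possibly empty path $\pi(A)$, starting at a root of the forest, that contains all frozen neighbours of $A$. Initially the box is $W^p$, $H=G$, $Z=\emptyset$, and there is one arena. Round $i$ has three steps.

*Step 1: branch.* Colour $H-Z$ by Lemma 1, and give $Z$ one extra colour. Branch over all $p$-tuples of colours in lexicographic order, restricting each side of the box to its chosen colour. Discard empty boxes. Now $U\setminus Z$ uses at most $p$ colours.

*Step 2: shrink.* For each arena $A$, temporarily label its vertices by their adjacency to the first, second, … vertex of $\pi(A)$, and apply Lemma 2 to $H[A]$. Let $\Omega$ be the union of the resulting sets. With neighbourhoods taken in $H-Z$, put
$$Y_s=Z\cup N_{s\rho}\big((U\setminus Z)\cup\Omega\big),\qquad 0\le s\le q .$$
Replace $H$ by $H[Y_q]$, with $Y_1,\dots,Y_q$ as new labels. Translate formulas by restricting every quantifier at nesting depth $s$ to $Y_s$. This does not change their rank.

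*Step 3: freeze.* Call the components of $H[Y_q\setminus Z]$ *clusters*. The *anchors* of a cluster $X$ are the vertices of $X\cap\Omega$, or one arbitrary vertex of $X$ if this set is empty.

Every vertex of $X$ is within distance $D'$ of an anchor inside $X$. Indeed, $X$ is a connected union of balls of radius $r$ around $X\cap\Omega$ and of components induced by $N_r(U\setminus Z)$. The latter have diameter at most $D$. Either $X$ is one such component, or each of them meets or is adjacent to one of the balls.

By breadth-first search, give each $v\in X$ a path $\Pi_i(v)\subseteq X$ of length at most $D'$ from $v$ to an anchor $a_i(v)$. The *history* of $v$ is $(a_1(v),\dots,a_i(v))$. For each history occurring in $X$, choose one vertex $v\in X$ with that history. Freeze all vertices of $X$ that lie on $\Pi_1(v),\dots,\Pi_i(v)$. Append the newly frozen vertices of $X$ as a path below $\pi(A)$, where $A$ is the arena containing $X$. The rest of $X$ becomes an arena, with this extended path. The invariants are maintained.

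*Formulas are preserved.* Consider $H$ just before it is replaced in Step 2. Let $\bar a$ be a tuple over $Y_{s-1}$ of length at most $p+q$, and let $b\in V(H)$. We claim that some $b'\in Y_s$ satisfies $\bar ab\equiv_q\bar ab'$ in $H$.

If $b\in Z$, take $b'=b$. If $b$ lies in an arena $A$, apply Lemma 2 to $b$ and the entries of $\bar a$ in $A$. This gives $b'\in Y_s$ and a winning strategy for Duplicator in $H[A]$. By the temporary labels, matched vertices have the same neighbours outside $A$. Duplicator therefore wins in $H$ by copying all moves made outside $A$, which proves the claim.

By induction on subformulas, the translation preserves truth for tuples over $Y_0\supseteq U$.

*Sizes stay bounded.* All vertices of a cluster shared a cluster in each earlier round. So the number of histories in a cluster is at most the product of the bounds on the number of anchors in the rounds so far. By induction on $i$, the number of labels, the number of anchors per cluster and the height of the forest are bounded in terms of $i$. The radius $D'$ does not depend on $i$.

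*The procedure ends.* We adapt the analysis of the splitter game in [4]. Apply (F3) with distance $2D'$ to get $s$, and with $\ell=2s+2$ to get $L$. Suppose a vertex $u$ lies in clusters $X_1\supseteq\dots\supseteq X_L$ of the first $L$ rounds. Let $v_i\in X_i$ be the vertex chosen for the history of $u$ in round $i$. It is frozen in that round, so the $v_i$ are distinct.

For $j<i$ we have $a_j(v_j)=a_j(u)=a_j(v_i)$. Hence $\Pi_j(v_j)\cup\Pi_j(v_i)$ contains a $v_j$–$v_i$ path $Q_{ji}$ of length at most $2D'$. This path lies in $X_j$, and all its vertices in $X_i$ are frozen in round $i$. Thus $Q_{ji}$ and $Q_{j'i'}$ are disjoint whenever $j<i<j'<i'$.

By (F3), deleting at most $s$ vertices leaves $2s+2$ of the $v_i$ at pairwise distance greater than $2D'$. Pairing them consecutively gives $s+1$ disjoint paths $Q_{ji}$. One of these avoids the deleted vertices, a contradiction. So after $L$ rounds every vertex of $H$ is frozen.

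*Output.* The leaves of the branching tree give the boxes $B_j$ and the graphs $H_j$, and $\theta^*$ is the $L$-fold translation of $\theta$. This proves (a).

A tuple in an earlier box first departs from the branch of $B_j$ in some round and some coordinate, where it has a smaller colour. Each of these $pL$ possibilities describes a box, which proves (b). For (c), follow the stored colourings down the tree.

The tree has $O(n^{pL\varepsilon})$ nodes, each costing $O(n^{1+\varepsilon})$. Since $L$ does not depend on $\varepsilon$, rescaling $\varepsilon$ finishes the proof. ∎

From now on, apply Theorem 2 with $p=2k$ and with $q\geq 1$ bounding the ranks of $\varphi$ and $\psi$. The boxes $B_j'=\{\bar b:\bar b\bar b\in B_j\}$ partition $W^k$.

### B. Classes inside a piece (lower layer)

**Lemma 3.** *Let $U\subseteq W_j$. One can list one representative of every class of $G^{\mathrm R}[U]$ in time $O(n+c(G,U))$. Afterwards, given a state in a class $C$, one can compute in constant time the representative of $C$ and the sum of $g$ over $C\cap B'_j$.*

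The proof uses the pruning of bounded-height trees, as in [13]. Add $U$ and the sides of $B'_j$ to the labels of $H_j$. Treat the roots of its forest as children of a virtual vertex, which all maps below fix.

Define the *sort* of a vertex bottom-up. It records:

- the labels and the depth of the vertex;
- the depths of the ancestors adjacent to it in $H_j$;
- its number of children of each sort, truncated at $K=4k+q$.

There are boundedly many sorts. Number siblings of equal sort $1,2,\dots$, and call this number the *index*.

Every vertex counts as its own ancestor. Let $\langle\bar a\rangle$ be the set of ancestors of entries of $\bar a$. Write $\bar a\approx\bar a'$ if $a_i\mapsto a_i'$ extends to a sort-preserving forest isomorphism $\langle\bar a\rangle\to\langle\bar a'\rangle$.

Let $\ker(\bar a)$ consist of the vertices all of whose ancestors lie in $\langle\bar a\rangle$ or have index at most $K$. This set is ancestor-closed and has bounded size. After linear preprocessing it can be listed in constant time.

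**Lemma 4.** *Let $X\subseteq X^+$ be ancestor-closed sets, where $X^+$ has at most $K$ leaves. Every injective map $f$ on $X$ that preserves parents and sorts extends to such a map on $X^+$. If $f(X)\subseteq\ker(\bar a)$, the image can be kept in $\ker(\bar a)$.*

*Proof.* Add vertices top-down. Suppose $v$ is next and has parent $u$. Let $s\le K$ be the number of children of $u$ in $X^+$ with the sort of $v$. Since $f(u)$ has the sort of $u$, it has at least $s$ such children of index at most $K$. Fewer than $s$ are in use, so map $v$ to an unused one. ∎

Tuples related by $\approx$ have the same labels, equalities and adjacencies. For tuples of length at most $2k$, Lemma 4 lets Duplicator maintain $\approx$ for $q$ rounds. Hence $\approx$ preserves states, moves and $\psi$ on $U$.

Lemma 4 also shows that $\varphi^*$ and $\psi^*$ can be evaluated at a tuple with all quantifiers ranging over its kernel. This takes constant time.

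The *score* of a $k$-tuple $\bar b$ is $(s_1,s_2,\dots)$, compared lexicographically. Here $s_\ell$ sums, over the entries of $\bar b$, the index of the entry's ancestor at depth $\ell$, truncated at $K+1$. An entry without such an ancestor contributes zero.

**Lemma 5.** *Let $\bar a,\bar b$ be $k$-tuples, and suppose some entry of $\bar b$ is outside $\ker(\bar a)$. Then $\bar a\bar b\approx\bar a\bar b'$ for some $\bar b'$ of smaller score.*

*Proof.* Some $u\in\langle\bar b\rangle\setminus\langle\bar a\rangle$ has index greater than $K$. Let $\ell$ be its depth. The set $\langle\bar a\bar b\rangle$ has at most $2k<K$ vertices of depth $\ell$. So $u$ has a sibling $u'$ outside this set, of the same sort and with index at most $K$.

Map $u$ to $u'$, fix the vertices of $\langle\bar a\bar b\rangle$ outside the subtree of $u$, and extend by Lemma 4. This fixes $\bar a$, keeps $s_1,\dots,s_{\ell-1}$, and lowers $s_\ell$. ∎

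*Proof of Lemma 3.* *Testing the relation.* Let $\bar a=\bar c_0,\dots,\bar c_s=\bar b$ be a walk in $G^{\mathrm R}[U]$, and let $\bar a\bar b\approx\bar a'\bar b'$. Starting from $\bar c_0'=\bar a'$, Lemma 4 successively gives tuples $\bar c_i'$ over $\ker(\bar a'\bar b')$ with
$$\bar a\,\bar b\,\bar c_{i-1}\bar c_i\ \approx\ \bar a'\bar b'\bar c'_{i-1}\bar c'_i .$$
They form a walk from $\bar a'$ to $\bar c'_s=\bar b'$. So being in the same class is invariant under $\approx$.

Taking $\bar a'\bar b'=\bar a\bar b$ shows that related states are connected inside $\ker(\bar a\bar b)$. The relation can therefore be tested in constant time. It is also first-order definable in the forest, since walks of bounded length suffice.

*Representatives.* Represent a class by its member of least score, breaking ties lexicographically by a depth-first order of the forest. By Lemma 5, this member lies in $\ker(\bar a)^k$ for every $\bar a$ in the class. It is thus found from $\bar a$ in constant time.

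View the forest as a structure with parent and next-sibling relations, labelled by sorts and truncated indices. It has bounded treewidth. The depth-first order, and hence the set of representatives, is definable in it in monadic second-order logic. So (F5) lists the representatives.

*Weights.* Fix $\bar a\in C$. By invariance and Lemma 4, the members of $C\cap B_j'$ satisfying $\psi$ form a disjoint union of boundedly many sets $\{\bar b:\bar a\bar b\approx\bar a\bar v\}$, with $\bar v\in\ker(\bar a)^k$. We can select suitable tuples $\bar v$ in constant time.

For one such $\bar v$, put $X=\langle\bar a\bar v\rangle$. Consider the maps $f$ from $X$ into the forest that preserve parents and sorts and fix $\langle\bar a\rangle$. Let $\hom(X)$ be the sum of $\prod_iw_i(f(v_i))$ over all these maps. Let $\operatorname{inj}(X)$ be the sum over the injective ones, which is the quantity we need.

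The sum $\hom(X)$ is a product of the weights $w_i(v_i)$ with $v_i\in\langle\bar a\rangle$ and of one factor for each subtree hanging from $\langle\bar a\rangle$ or from the virtual vertex. A factor depends only on the attachment vertex and on the shape of the subtree, including its sorts and the positions of the $v_i$. There are boundedly many shapes, so one bottom-up pass tabulates all factors in linear time.

Grouping maps by the vertices they identify gives $\hom(X)=\sum_{X'}\operatorname{inj}(X')$. Here $X'$ ranges over the quotients of $X$ that respect parents and sorts and keep the vertices of $\langle\bar a\rangle$ distinct. Each quotient is again a forest with sorts and distinguished vertices $v_i$, so the same formulas apply to it. Induction on its size yields $\operatorname{inj}(X)$ in constant time. ∎

### C. Gluing the pieces (upper layer)

*Proof of Theorem 1.* Apply Lemma 3 to every set $W_j$ and every set $W_i\cap W_j$. Each has at most $h=h(G,W)$ classes. Write $[\bar a]_j$ for the class of $\bar a$ in $G^{\mathrm R}[W_j]$.

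Build a graph $\Gamma$ with a node $(j,C)$ for every class $C$ of every $G^{\mathrm R}[W_j]$. For all $i<j$ and every representative $\bar a$ of a class on $W_i\cap W_j$, join $(i,[\bar a]_i)$ to $(j,[\bar a]_j)$.

We claim that the components of $\Gamma$ correspond to the classes of $G^{\mathrm R}[W]$. Every state $\bar b$ lies over some $W_j$. If it lies over both $W_i$ and $W_j$, it is connected inside $W_i\cap W_j$ to a representative. Then $(i,[\bar b]_i)$ and $(j,[\bar b]_j)$ are adjacent. So $\bar b$ determines one component of $\Gamma$, and every component arises in this way.

The two ends of a move form a $2k$-tuple, which lies in some $B_j$. They therefore determine the same component. Conversely, every node of $\Gamma$ is a connected set of states, and adjacent nodes intersect. So states that determine the same component are in the same class. This proves the claim.

Since the boxes $B'_j$ partition $W^k$, the weight of a class is the sum, over the nodes $(j,C)$ of its component, of the weight of $C\cap B'_j$. Lemma 3 provides these terms.

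We name nodes by their representatives and match names by radix sort. The total time is $O(n^{1+\varepsilon}+J^2(n+h))$, and rescaling $\varepsilon$ gives the stated bound.

To classify a state $\bar b$, find the box of $\bar b\bar b$, compute the representative in that piece, and look it up by binary search. ∎

### D. Counting classes without listing them

If $\varphi$ is already transitive, the classes on a subset of $W$ are restrictions of the classes on $W$. Then $h(G,W)=c(G,W)$, and Theorem 1 is almost linear in the input plus the output. Counting is faster still.

**Theorem 3.** *If $\varphi$ defines an equivalence relation on the states of $G\in\mathcal C$, then $c(G,W)$ can be computed in time $O(n^{1+\varepsilon})$.*

*Proof.* Prepare each piece as in Section III-B, with $U=W_j$. Give each $\bar b\in B'_j$ the key $(j,\text{score of }\bar b\text{ in }H_j)$, ordered lexicographically. Call the members of least key in a class its *leaders*.

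Let $\bar a\in B'_j$ be a leader. All leaders of its class lie in $\ker(\bar a)^k$, since otherwise Lemma 5 would give a member in $B'_j$ of smaller score. So every class has at least one and at most boundedly many leaders.

Fix $j$ and add the following labels to $G$:

- the sides of $B'_j$;
- the sides of boundedly many boxes with union $B'_1\cup\dots\cup B'_{j-1}$, from Theorem 2(b);
- for each vertex of $W_j$, the sequence of truncated indices of its ancestors.

These labels determine scores in $B'_j$. Hence a fixed formula $\theta_s(\bar x)$ can say that $\bar x$ is a state in $B'_j$, that no equivalent state has a smaller key, and that exactly $s$ equivalent states have the same key.

Let $n_{j,s}$ be the number of its solutions. It is computed in almost linear time by Theorem 1, applied with $g=1$ to the rule $(\theta_s,\text{true})$, which has $h\le1$. Finally, $c(G,W)=\sum_{j}\sum_s n_{j,s}/s$. There are $O(n^\varepsilon)$ terms, and we rescale $\varepsilon$. ∎

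## IV. Applications and Lower Bounds

### A. Application: shared hubs

In the shared hubs relation of [1], two occurrences of a pattern are related if they contain the same vertices of high degree. Once hubs are marked by a label, this is a quantifier-free equivalence relation. By Theorem 3, motif class counting takes time $O(n^{1+\varepsilon})$ for every fixed pattern size and any degree threshold.

### B. Application: pattern percolation

In the relation PERC of [1], a move joins two induced copies of $P$ that share at least $k-1$ vertices. Let $\mu$ be the *induced matching number* of $P$: the largest number of disjoint edges with no other edge between their endpoints.

**Theorem 4.** *Let $P$ be a connected pattern on $k\ge2$ vertices, with any labels. In any graph with $m$ edges and degeneracy $d$, it has $O(m^\mu d^{\,k-2\mu})$ PERC classes. Consequently, on a nowhere dense family, all classes and their weights can be computed in time $O(n^{\mu+\varepsilon})$.*

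*Proof.* Order the vertices so that each has at most $d$ later neighbours, and orient all edges forward. From each class take an occurrence $S$ with the least sum of positions. We count the possible $S$ by revealing their vertices. The first step follows Bressan and Roth [14].

Choose a minimal set of sources $s_1,\dots,s_\tau$ of the acyclic graph $G[S]$ from which all its non-sources are reachable. Each $s_i$ reaches a non-source that no other $s_j$ reaches. Let $u_i$ be the second vertex on such a path. No other $s_j$ reaches $u_i$. It follows that the edges $s_iu_i$ form an induced matching, so $\tau\le\mu$.

There are at most $m^\tau$ choices for these edges. Each remaining non-source is then revealed as an out-neighbour of a known vertex, with at most $kd$ choices.

Let $X$ be the set of known vertices. The unknown vertices are sources, so they are pairwise nonadjacent. We show that one more can be revealed with $O(d)$ choices.

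Take an unknown vertex $z$, and guess its labels and its neighbours in $X$. Let $Y$ be the first $2kd$ vertices outside $X$ with these labels and exactly these neighbours in $X$, or all of them if there are fewer. If $Y$ contains an unknown vertex, we are done.

Otherwise $|Y|=2kd$ and all of $Y$ precedes $z$. Every $y\in Y$ is adjacent to an unknown vertex other than $z$. If not, $S-z+y$ would be an occurrence in the same class with a smaller sum. So some unknown vertex belongs to the set $Q$ of vertices outside $Y$ with at least $2d$ neighbours in $Y$. Degeneracy gives $2d|Q|\le d(|Q|+|Y|)$, so $|Q|\le2kd$.

The total is $\sum_{\tau\le\mu}O(m^\tau d^{\,k-2\tau})$, and $d^2\le2m$ gives the first claim. Applying it to all induced subgraphs bounds $h$. The second claim now follows from (F2) and Theorem 1. ∎

A connected pattern on $k\ge3$ vertices has $\mu\le\lfloor(k-1)/2\rfloor$. So for bounded expansion, the classes of *all* connected $k$-vertex patterns take time $O(n^{\lfloor(k-1)/2\rfloor})$, although there may be $\Theta(n^{k-1})$ subgraphs. For $k\le4$, the sizes used in the experiments of [1], the time is linear.

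When the labels of $P$ are distinct, there can be $\Omega(n^\mu)$ classes. To see this, replace each edge of a maximum induced matching by $\Theta(n)$ disjoint copies, each attached to the rest of $P$ like the original. Any two occurrences then differ in at least two vertices.

### C. Limits of the framework

The Strong Exponential Time Hypothesis (SETH) implies that for no $\eta>0$ can satisfiability of CNF formulas with $\nu$ variables and $M$ clauses be decided in time $2^{(1-\eta)\nu}M^{O(1)}$. Under SETH, the exponent $\mu$ is needed even when the output is a single bit.

**Theorem 5.** *Let $P$ be a connected pattern with pairwise distinct labels and $\mu\ge2$. There is a family of bounded treewidth on which, unless SETH fails, no algorithm decides in time $O(n^{\mu-\varepsilon})$, for any $\varepsilon>0$, whether $P$ has more than one PERC class.*

*Proof.* We combine variable splitting [15] with synchronized tapes, a device used in reconfiguration [16].

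Identify labels with vertices of $P$. Let $a_1b_1,\dots,a_\mu b_\mu$ be an induced matching. As $P$ is connected, it has a further vertex $z$.

Call two vertices of $G$ with different labels *compatible* if they are adjacent exactly when their labels are adjacent in $P$. An occurrence is a pairwise compatible choice of one vertex per label, and a move replaces one vertex. Vertices with equal labels will be nonadjacent.

Given a CNF formula, split its variables into $\mu$ blocks of almost equal size. For every block $i$ and every assignment to it, create a path, called a *tape*. Its vertices are numbered $0,\dots,4M+1$ and labelled alternately $a_i$ and $b_i$. For $1\le c\le M$, call vertices $4c$ and $4c+1$ *red* if the assignment makes no literal of clause $c$ true. There are no edges between tapes.

Add the following special vertices.

- *Clocks* $z_0,\dots,z_3$ have label $z$. A tape vertex is compatible with $z_s$ iff its number is $s$, $s+1$ or $s+2$ modulo $4$.
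- An *exit* $e$ has label $z$. A tape vertex is compatible with $e$ iff it is red.
- Further *exits* $e_{ij}$, $i\ne j$, have label $z$. A tape vertex of block $i$ is compatible with $e_{ij}$ iff its number is at most $1$. One of block $j$ is compatible iff its number is at least $2$.
- *Sinks* $a_i^*,b_i^*$ have labels $a_i,b_i$ and are incompatible with the clocks.
- Each remaining label has a single vertex.

All other pairs with different labels that involve a special vertex are compatible. Deleting the boundedly many special vertices leaves disjoint paths, so the treewidth is bounded. Also $n=O(M2^{\nu/\mu})$.

All occurrences containing an exit lie in one class, the *exit class*. Indeed, their tape vertices can be replaced by sinks one at a time, after which the exit can be changed freely. This class is nonempty.

Every other occurrence contains a clock $z_s$ and, for each block $i$, an edge $\{x_i,x_i+1\}$ of one tape, with $x_i\equiv s$ or $s+1\pmod 4$. Every such choice is an occurrence, because the matching is induced. Let $y_i\in\{x_i-1,x_i\}$ be congruent to $s$. The moves among these occurrences are exactly the following:

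- switch one $x_i$ between $y_i$ and $y_i+1$, staying on the tape;
- if $x_i=y_i$ for all $i$, change the clock to $z_{s-1}$;
- if $x_i=y_i+1$ for all $i$, change the clock to $z_{s+1}$.

These moves preserve the tapes and the differences $y_i-y_j$, which are multiples of $4$. Take $i$ with $y_i$ least. By repeatedly setting every $x_j$ to $y_j$ and lowering the clock, we reach an occurrence with $x_i=0$. If some difference is nonzero, then some $x_j\ge3$, and $e_{ij}$ can replace the clock.

Call an occurrence with all differences zero *synchronized*. For a fixed choice of tapes, the synchronized occurrences are all connected, since each can be moved to $x_1=\dots=x_\mu=0$. They satisfy $|x_i-x_j|\le1$, so no $e_{ij}$ can replace the clock. The exit $e$ can do so exactly when all $x_i$ equal the same $4c$ and no block satisfies clause $c$.

Hence the synchronized occurrences on given tapes form a class of their own if and only if the combined assignment satisfies the formula. The number of classes is therefore one plus the number of satisfying assignments. An $O(n^{\mu-\varepsilon})$ algorithm would decide satisfiability in time $2^{(1-\varepsilon/\mu)\nu}M^{O(1)}$. ∎

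**The parameter $h$ is needed.** Suppose the classes could be listed in time $O((n+c(G,W))^a)$, with $a$ independent of the rule. Running that algorithm with a time limit of $O(n^a)$ would decide whether there is only one class. For $\mu>a$, this refutes SETH by Theorem 5.

**Nowhere denseness is needed.** This follows from the standard argument in [5]. A subgraph-closed family that is not nowhere dense contains, for some $r$, the $r$-subdivision of every graph. Let $\delta$ say that the original graph has an $\ell$-clique, and let $\varphi$ be true, so that $h\le1$. A bound $O((n+h)^a)$ for all rules would decide $\ell$-Clique in time $O(n^{2a})$ for every $\ell$. This contradicts the Exponential Time Hypothesis [17].

## V. Related Work

Random walks on subgraphs estimate motif counts [18], [19] and, in [1], class statistics. These methods apply to arbitrary graphs but give only estimates. We know of no earlier exact algorithm for general user-defined relations that avoids enumerating the subgraphs.

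On nowhere dense families, first-order queries can be decided [4], counted [20], [21] and enumerated [22] after almost linear work. Bounded expansion allows linear time and weighted aggregates [5], [6], [23]. These results concern individual answers. They do not cover transitive closures or the counting of equivalence classes, where picking the least member of each class would need a linear order that destroys sparsity. Theorem 1 contains answer listing as the case of the identity relation, and answer counting as the case of the full relation.

Theorem 2 extends low treedepth colourings [3], which preserve quantifier-free formulas. The closest result is by Dreier, Gajarský, Kiefer, Pilipczuk and Toruńczyk [24]. They cover a graph defined by a formula with two free variables over a nowhere dense family by $O(n^\varepsilon)$ pieces of bounded shrubdepth. Theorem 2 handles any number of variables, gives an ordered partition into boxes, and runs in almost linear time. Its recursion follows the locality and splitter scheme of [4], and restricting quantifiers to labelled sets appears in [12]. Lemma 2 takes the place of the rank-preserving locality theorems of [4], [25], [26]. The gluing step is the degree-zero case of the Mayer–Vietoris principle.

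Move graphs are also studied in reconfiguration. The algorithms for nowhere dense families in [27], [28] treat particular problems, such as independent sets, or sequences of bounded length. The induced matching number also governs the counting of non-induced copies in degenerate graphs [14].

## VI. Conclusions

On nowhere dense families, relation-based mining with first-order rules can be done exactly, in time almost linear in the input plus the largest output over vertex subsets. For the two relations of [1], class counting has exponent $1$ for shared hubs and exponent $\mu$ for percolation. The latter is tight under SETH when the labels are distinct.

The hidden constants grow very quickly with the rule, so we make no claim of practical speed. Two questions remain open: the exact percolation exponent of each individual unlabelled pattern, and practical algorithms that attain these exponents.
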